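# How Far Is a Novel Class from the Pretraining Hull? A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representations are routinely applied to classes that never occurred in pretraining. Alvandi and Rezaei (2025) charge such a class a penalty proportional to the distance from its mean to the convex hull of the pretraining means, but they do not bound this distance. We ask how many pretraining classes make it small when all classes come from one unknown population. For means in an ellipsoid with semi-axes $a_1\ge a_2\ge\cdots$, the worst-case expected distance after $n$ classes is, up to absolute constants,
$$\frac{a_1}{n}+\sup_{p\ge2}\left(\frac{\log(ea_1/a_2)\,a_2\cdots a_p}{n^2}\right)^{1/(p-1)}.$$
For means in an arbitrary convex set with diameter $D$ and $\epsilon$-covering number $N$, reaching distance $\epsilon$ takes $\sqrt{\epsilon N/D}$ classes, up to factors polylogarithmic in $D/\epsilon$ in the accuracy and the count. Having a single pretraining mean that close takes about $N$ classes. Neither result depends on the ambient dimension, which lets us extend the upper bounds to encoders trained on the sampled classes.

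## 1 Introduction

Contrastive pretraining produces encoders that are reused on label sets chosen long after training (Chen et al., 2020; Radford et al., 2021).

The latent class model of Saunshi et al. (2019) explains this reuse through the mean classifier, whose weights are class-mean embeddings. Galanti et al. (2022) study transfer when old and new classes are independent draws from a common population. Alvandi and Rezaei (2025) extend the latent class model to new label spaces. They project a novel class mean onto the convex hull of the pretraining means and pay a penalty proportional to the residual.

Their bound is informative only when the residual is small, and we know of no work that determines when this happens. Rates for random polytopes typically assume mass near the boundary of the support (Brunel, 2019). Recent bounds for general laws concern the distance from the hull to the population average (Bullins et al., 2026; Hayakawa, 2026), and do not cover a fresh draw.

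The closest results are deterministic. Convex subsets of the unit ball of $\mathbb R^d$ have $\epsilon$-approximating polytopes of size $O_d(\epsilon^{-(d-1)/2})$ (Dudley, 1974; Bronshtein and Ivanov, 1975), which already accounts for our exponent on a ball. Arya and Mount (2023) refine this count in fixed dimension using the volume of the body. Artstein et al. (2004) compare a related count with packing numbers in a dimension-free way, but only up to constant powers, which cannot detect a square root.

We determine the size of the residual with no regularity assumption on the population of classes. The contributions are the following. (i) We find the worst-case expected residual for every ellipsoid, up to absolute constants. (ii) We prove a two-sided square-root law for every compact convex set in a Hilbert space, and show that a logarithmic loss in its upper bound is unavoidable. (iii) We transfer the upper bounds to trained encoders, and show that they also bound the contrastive loss from below.

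## 2 Background

**Latent classes.** A class $c\sim\rho$ has an input distribution $\mathcal D_c$. An encoder $f$ with $\|f\|\le R$ gives it the mean $\mu_c=\mathbb E_{x\sim\mathcal D_c}f(x)$. With $k$ negatives, the contrastive loss is
$$L_{\rm un}(f)=\mathbb E\,\ell\big(\{f(x)^\top(f(x^+)-f(x_i^-))\}_{i=1}^k\big).$$
Here $x$ and $x^+$ are drawn independently from one class, and each $x_i^-$ comes from an independent class.

**Novel classes.** Given pretraining classes $c_1,\dots,c_n$ and a downstream class $c_0$, the *residual* is
$$r_n=\operatorname{dist}\big(\mu_{c_0},\operatorname{conv}\{\mu_{c_1},\dots,\mu_{c_n}\}\big).$$
For an $L$-Lipschitz loss, Alvandi and Rezaei (2025, Appendix C) add $2LRr_n$ to their bias term. Our proofs do not use their results.

## 3 Method and Framework

**Sampling the classes.** Let $c_0,\dots,c_n$ be independent draws from $\rho$, and let their means lie in a compact subset $K$ of a Hilbert space. We write $\sup_\rho$ for the supremum over all laws on $K$. Each such law arises from a latent class model with point-mass classes.

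The unit ball is $\mathbb B$. We write $N(A,t)$ for the least number of closed balls of radius $t$ that cover $A$. A set is *$t$-separated* if its pairwise distances exceed $t$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless a subscript says otherwise, and so are $c$ and $C$.

**Exposed sets.** Call a finite set *$\epsilon$-exposed* if each of its points is at distance at least $\epsilon$ from the convex hull of the others. Equivalently, there are unit vectors $u_i$ with
$$\langle u_i,x_i-x_j\rangle\ge\epsilon\qquad(j\ne i).\tag{1}$$
Let $h(K,\epsilon)$ be the largest size of an $\epsilon$-exposed subset of $K$. Subsets of exposed sets are exposed, so $h$ is subadditive under unions. A leave-one-out argument in the manner of Efron (1965) shows that $h$ is the number of pretraining classes needed.

**Lemma 3.1.** *With $h=h(K,\epsilon)$,*
$$\frac{\min\{h-1,n\}}{e(n+1)}\le\sup_\rho\mathbb P(r_n\ge\epsilon)\le\frac h{n+1}.$$

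*Proof.* Among the $n+1$ means, those at distance at least $\epsilon$ from the hull of the other $n$ form an exposed set. Exchangeability gives the upper bound.

For the lower bound, give mass $1/(n+1)$ to each of $\min\{h-1,n\}$ points of a largest exposed set. Put the remaining mass on another of its points. Each light point is absent from pretraining with probability at least $1/e$, and then its residual is at least $\epsilon$. ∎

The same proof applies to the distance to the nearest pretraining mean, with the packing number of $K$ in place of $h$.

**Trained encoders.** An encoder fitted to $c_1,\dots,c_n$ destroys exchangeability of the means. However, linear maps preserve convex combinations. If $f=W\Phi$ for a fixed feature map $\Phi$, the residual of $f$ is at most $\|W\|$ times that of $\Phi$, however $W$ was chosen.

More generally, suppose the classes have densities $\varphi_c\in L^2(\pi)$ for a probability measure $\pi$. The map $\varphi\mapsto\int f\varphi\,d\pi$ has norm at most $R$, so
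$$\sup_{\|f\|\le R}r_n\le R\operatorname{dist}_{L^2(\pi)}\big(\varphi_{c_0},\operatorname{conv}\{\varphi_{c_1},\dots,\varphi_{c_n}\}\big).$$
Our theorems bound the right side when $K$ is a set containing the densities. This is one reason to seek bounds that hold in infinite dimension.

## 4 Guaranteed Average Residual

Let $2\le d\le\infty$ and $a_1\ge a_2\ge\cdots>0$, with $a_j\to0$ if $d=\infty$. Define
$$\mathcal E=\Big\{x:\sum_{j}x_j^2/a_j^2\le1\Big\},\qquad \Lambda=\log\frac{ea_1}{a_2},\qquad \beta_p=\Big(\frac{\Lambda a_2\cdots a_p}{n^2}\Big)^{1/(p-1)},$$
and let $\beta$ be the supremum of $\beta_p$ over integers $2\le p\le d$.

**Theorem 4.1.** *For class means in $\mathcal E$ and every $n\ge1$,*
$$\sup_\rho\mathbb E\,r_n\asymp\frac{a_1}n+\beta .$$

### 4.1 Upper Bound Using Polarity

**Lemma 4.2.** *Let $p$ be the number of semi-axes with $a_j\ge\epsilon/4$. If $p\le1$, then $h(\mathcal E,\epsilon)\le2$. Otherwise*
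$$h(\mathcal E,\epsilon)^2\le\Lambda\prod_{j=2}^p\frac{Ca_j}\epsilon .$$

**Lemma 4.3.** *Given at least two points in the unit ball of $\mathbb R^3$, let $\delta_i$ be the distance from the $i$th to the hull of the others. Then $\sum_i\delta_i\le8$.*

Pairing caps with their polars is an idea from polytope approximation (Arya et al., 2012; Naszódi et al., 2020). We use it with direction-dependent weights, which remove the longest axis from the count.

*Proof of Lemma 4.2.* Delete the coordinates after the $p$th. The deleted part of any point has norm below $\epsilon/4$, so an $\epsilon$-exposed set remains $\epsilon/2$-exposed. This settles $p\le1$. Otherwise rescale by $4/\epsilon$. It suffices to prove $h^2\le C^p\Lambda a_2\cdots a_p$ for a $1$-exposed set $x_1,\dots,x_h$ in $\mathcal E=A\mathbb B\subset\mathbb R^p$, where $A=\operatorname{diag}(a_j)$ and $a_p\ge1$.

Take $u_i$ as in (1), and let $P$ be the hull of the points. Define
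$$s_i(y)=\langle u_i,x_i-y\rangle,\qquad P_i=\{y\in P:s_i(y)\le1/4\}.$$
A point $y\in P_i$ has weight at least $3/4$ on $x_i$, so $s_j(y)\ge3/4$ for $j\ne i$. Consequently
$$\langle u_i,y-y'\rangle\ge1/2\qquad(y\in P_i,\ y'\in P_j,\ j\ne i).\tag{2}$$
The maximum of $\langle u_i,\cdot\rangle$ on $\mathcal E$ is $w_i=\|Au_i\|\ge1$. Let $z_i\in\mathcal E$ attain it, and set
$$W_i=(P_i-x_i)+\frac1{10}\mathbb B+\frac1{10w_i}\mathcal E .$$

*Packing the caps.* Consider the sets $x_i+W_i+tz_i$ with $t\in\{0,1/w_i,\dots,\lfloor w_i\rfloor/w_i\}$. They all lie in $3\mathcal E$. For fixed $i$ they are disjoint, because $W_i$ has width less than $1$ in the direction $u_i$.

Suppose the sets indexed by $(i,t)$ and $(j,t')$ meet, with $i\ne j$. Pair a common point with $u_i$ and use (2) to get
$$t-t'\le\frac1{10w_j}-\frac2{10w_i}.$$
Exchanging $i$ and $j$ and adding gives a contradiction. Writing $|\cdot|$ for volume, we conclude that
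$$\sum_iw_i|W_i|\le3^p|\mathcal E|.\tag{3}$$

*Packing the polars.* Let $v\in\frac1{10}W_i^\circ$. Each summand of $W_i$ contains $0$. Hence $\|v\|\le1$, $\|Av\|\le w_i$, and $\langle v,y-x_i\rangle\le1/10$ for $y\in P_i$. Taking $y=x_i+(x_j-x_i)/(4s_i(x_j))$ gives
$$\langle u_i+v,x_i-x_j\rangle\ge0.6\,s_i(x_j)>0.$$
Thus $x_i$ is the unique maximizer of $\langle u_i+v,\cdot\rangle$ on $P$. The sets $u_i+\frac1{10}W_i^\circ$ are therefore disjoint subsets of $2\mathbb B$, and $\|Au\|\le2w_i$ on the $i$th. It follows that
$$\sum_i\frac{|W_i^\circ|}{w_i}\le2\cdot10^p\int_{2\mathbb B}\frac{du}{\|Au\|}\le C^p|\mathbb B|\frac\Lambda{a_1}.\tag{4}$$
For the last step, integrate out all but the first two coordinates and use
$$\int_{[-2,2]^2}\frac{ds\,dt}{\max\{a_1|s|,a_2|t|\}}=\frac{8(1+\Lambda)}{a_1}.$$

The Bourgain–Milman inequality (Appendix A) gives $|W_i||W_i^\circ|\ge c^p|\mathbb B|^2$. By Cauchy–Schwarz, $h^2c^p|\mathbb B|^2$ is at most the product of the right sides of (3) and (4). Since $|\mathcal E|=a_1\cdots a_p|\mathbb B|$, the lemma follows. ∎

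*Proof of Lemma 4.3.* We use the enclosing sphere of Dudley and of Bronshtein and Ivanov. For each $i$ with $\delta_i>0$, choose a unit vector $u_i$ with $\langle u_i,x_i-x_j\rangle\ge\delta_i$ for all $j\ne i$. Choose $t_i\ge1$ so that $z_i=x_i+t_iu_i$ has norm $2$. Then
$$\|z_i-z_j\|^2\ge4\langle x_i-x_j,t_iu_i-t_ju_j\rangle\ge4(\delta_i+\delta_j)\ge\big(\sqrt{2\delta_i}+\sqrt{2\delta_j}\big)^2 .$$
The open balls of radius $\sqrt{2\delta_i}$ around the $z_i$ are disjoint. They cut caps of area $2\pi\delta_i$ from a sphere of area $16\pi$. ∎

*Proof of the upper bound in Theorem 4.1.* Put $a_4=0$ if $d\le3$. If $C\beta\le\epsilon\le4a_4$, then $p\ge4$ in Lemma 4.2, and Lemma 3.1 gives
$$\mathbb P(r_n\ge\epsilon)\le(C\beta/\epsilon)^{(p-1)/2}\le(C\beta/\epsilon)^{3/2}.$$
Integrating yields $\mathbb E\min\{r_n,4a_4\}\lesssim\beta$. The remainder $(r_n-4a_4)_+$ is at most the residual computed in the first three coordinates. By Lemma 4.3 and exchangeability, its expectation is at most $8a_1/(n+1)$. ∎

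### 4.2 Price of Curvature: A Matching Lower Bound

**Lemma 4.4.** *If $2\le p\le d$, $1\le\Lambda'\le\Lambda$ and $36\epsilon\Lambda'\le a_2$, then*
$$h(\mathcal E,\epsilon)^2\ge\Lambda'\prod_{j=2}^p\frac{a_j}{36\epsilon}.$$

*Proof.* We place points on the graph of a convex function, using the second coordinate as height. Put $b=a_2/(6\Lambda')$ and $\theta=6\sqrt{\epsilon\Lambda'/a_2}\le1$. For $s>0$ and $y=(y_3,\dots,y_p)$, define
$$F(s,y)=b\log\frac{a_1}{2s}+\sum_{j=3}^p\frac{y_j^2}{a_j}.$$

Let $s$ range over $\frac{a_1}2e^{-i\theta}$ for integers $0\le i\le\Lambda'/\theta$. There are at least $\sqrt{\Lambda'a_2/(36\epsilon)}$ such values, all in $[a_2/(2e),a_1/2]$.

Let $y_j=\sqrt{a_j}\,\zeta_j$, where $\zeta$ ranges over a maximal $\sqrt{2\epsilon}$-separated subset of $\{\sum_j\zeta_j^2/a_j\le1/4\}$. Comparing volumes gives at least $\prod_{j=3}^p\sqrt{a_j/(8\epsilon)}$ choices.

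At these pairs, $0\le F\le5a_2/12$ and $\|\nabla F\|\le\sqrt2$. In particular the points $(s,F(s,y),y)$ lie in $\mathcal E$. The height of the point indexed by $(s',y')$ above the tangent plane at a different pair $(s,y)$ is
$$b\Big(\frac{s'}s-1-\log\frac{s'}s\Big)+\|\zeta'-\zeta\|^2\ge2\epsilon .$$
Here we used $e^t-1-t\ge\theta^2/3$ for $|t|\ge\theta$, and $b\theta^2/3=2\epsilon$. Each point is therefore at distance at least $2\epsilon/\sqrt3$ from the hull of the others. ∎

*Proof of the lower bound in Theorem 4.1.* Since $h(\mathcal E,2a_1)\ge2$, Lemma 3.1 gives $\sup_\rho\mathbb Er_n\gtrsim a_1/n$.

Fix $p$ and any $\Lambda'\in[1,\Lambda]$ with $(\Lambda')^p\le n^2$. Set $\epsilon=(\Lambda'/\Lambda)^{1/(p-1)}\beta_p/144$. Then $144\epsilon\Lambda'\le a_2$, so Lemma 4.4 applies and gives $h(\mathcal E,\epsilon)\ge2n$. By Lemma 3.1,
$$\sup_\rho\mathbb Er_n\gtrsim(\Lambda'/\Lambda)^{1/(p-1)}\beta_p .$$
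Three cases cover all $n$.

- If $\Lambda^p\le n^2$, take $\Lambda'=\Lambda$.
- If $e^\Lambda\le n^2<\Lambda^p$, take $\Lambda'=1$. The loss is bounded, because $\frac{\log\Lambda}{p-1}\le\frac{2\log^2\Lambda}{\Lambda}\le2$.
- If $n^2<e^\Lambda$, then $\beta_p\le\Lambda a_2\le2e^{\Lambda/2-1}a_2\le2a_1/n$.

In each case $\sup_\rho\mathbb Er_n\gtrsim\beta_p$. ∎

**Discussion.** The radius at which $n$ balls cover $\mathcal E$ has order $\sup_p(a_1\cdots a_p/n)^{1/p}$ (Gordon et al., 1987). Passing from the nearest mean to the hull changes this formula in two ways: $n$ is squared, and the longest axis survives only through a logarithm.

In fixed dimension and for small $\epsilon$, the two lemmas give
$$h(\mathcal E,\epsilon)\asymp_d\sqrt{\Lambda\bar a/a_1}\;(\bar a/\epsilon)^{(d-1)/2},$$
where $\bar a$ is the geometric mean of the semi-axes. The second factor is the volume-sensitive count of Arya and Mount. The first is bounded and can be arbitrarily small, so volume alone does not determine the number of classes needed.

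## 5 Guarantees for Arbitrary Convex Sets

In high dimension an enclosing ellipsoid can be far larger than the set of possible means. The square-root law holds for the set itself.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $K$ be a compact convex subset of a Hilbert space, with diameter $D$. For $0<\epsilon\le D$ and $\lambda=\log^C(8D/\epsilon)$,*
$$h(K,\epsilon)^2\le\frac\epsilon D\,N(K,\epsilon/\lambda),\qquad h(K,\epsilon/\lambda)^2\ge\frac{\epsilon}{\lambda D}\,N(K,\epsilon).$$
*In particular, every population of class means in $K$ satisfies*
$$\mathbb P(r_n\ge\epsilon)\le\frac1{n+1}\sqrt{\frac\epsilon D\,N(K,\epsilon/\lambda)} .$$

The proof is in Appendix B. It maps a polytope approximating $K$ into a space whose dimension is of the order of the local entropy of $K$, and there compares the image with an ellipsoid.

**Remark.** The first inequality is false for constant $\lambda$. Take $\epsilon=1$ and the ellipse with $a_2=36\Lambda$ and $a_1=e^{\Lambda-1}a_2$. Lemma 4.4 gives $h^2\ge\Lambda^2$, whereas $N(K,1/\lambda)/D\lesssim\lambda^2\Lambda$. Hence $\lambda\gtrsim\sqrt{\log(D/\epsilon)}$ is necessary.

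## 6 Theoretical Analysis

We now specialize Theorem 4.1 and relate the residual to the pretraining objective.

**Norm-bounded encoders.** If we know only that $\|f\|\le R$ in $\mathbb R^d$, the worst-case expected penalty $2LR\,\mathbb Er_n$ for a fixed encoder has order
$$LR^2\,n^{-\min\{1,\,2/(d-1)\}}.$$
It remains of order $LR^2$ as long as $\log n\le d$.

**Polynomial spectra.** For $a_j=Rj^{-\alpha}$, $d=\infty$ and $n\ge2$, the worst-case residual is $\asymp_\alpha R(\log n)^{-\alpha}$. Here squaring $n$ improves the accuracy only by a constant factor.

**Exponential spectra.** For $a_j=Re^{-\alpha j}$ and $d=\infty$, it is $\asymp_\alpha Re^{-2\sqrt{\alpha\log n}}$. The covering radius is of the larger order $Re^{-\sqrt{2\alpha\log n}}$.

**The residual as a margin.** Let $\ell$ be the hinge loss $\max\{0,1-\min_iv_i\}$ or the logistic loss $\log_2(1+\sum_ie^{-v_i})$.

**Proposition 6.1.** *For a fixed encoder with $\|f\|\le R$ and $k$ negatives, $L_{\rm un}(f)\ge\ell(R\,\mathbb Er_k)$.*

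*Proof.* By Jensen's inequality, replacing $f(x^+)$ and each $f(x_i^-)$ by their class means does not increase the loss. If $\tilde\mu$ is the projection of $\mu_{c_0}$ onto the hull of the $k$ negative means, then
$$\min_if(x)^\top(\mu_{c_0}-\mu_{c_i})\le f(x)^\top(\mu_{c_0}-\tilde\mu)\le Rr_k.$$
Both losses satisfy $\ell(v)\ge\ell(\min_iv_i)$. Their scalar forms are convex and nonincreasing, so a second use of Jensen's inequality finishes the proof. ∎

**Summary.** Every upper bound on the residual is also a lower bound on the contrastive loss. When $k=n$ and the scalar loss is $L$-Lipschitz, Proposition 6.1 gives $L_{\rm un}(f)+2LR\,\mathbb Er_n\ge1$ for every fixed encoder. In that regime the population loss and the hull penalty cannot both be small.

## 7 Conclusion and Future Work

We determined how many pretraining classes bring a novel class close to their hull. The rate is exact up to absolute constants for ellipsoids, and a square-root law holds for all compact convex sets. The lower bounds are worst-case statements, and a particular population or trained encoder may do better. We did not determine the best power of the logarithm in Theorem 5.1, or whether the law extends to non-Euclidean norms.

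## References

- A. Alvandi, M. Rezaei (2025). Revisiting theory of contrastive learning for domain generalization. arXiv:2512.02831.
- S. Artstein, V. Milman, S. Szarek, N. Tomczak-Jaegermann (2004). On convexified packing and entropy duality. *Geom. Funct. Anal.* 14.
- S. Arya, G. da Fonseca, D. Mount (2012). Polytope approximation and the Mahler volume. *SODA*.
- S. Arya, D. Mount (2023). Optimal volume-sensitive bounds for polytope approximation. *SoCG*.
- J. Bourgain, V. Milman (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* 88.
- E. Bronshtein, L. Ivanov (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- V.-E. Brunel (2019). Uniform behaviors of random polytopes under the Hausdorff metric. *Bernoulli* 25.
- B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina (2026). The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
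- T. Chen, S. Kornblith, M. Norouzi, G. Hinton (2020). A simple framework for contrastive learning of visual representations. *ICML*.
- R. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- B. Efron (1965). The convex hull of a random set of points. *Biometrika* 52.
- T. Galanti, A. György, M. Hutter (2022). On the role of neural collapse in transfer learning. arXiv:2112.15121.
- Y. Gordon, H. König, C. Schütt (1987). Geometric and probabilistic estimates for entropy and approximation numbers of operators. *J. Approx. Theory* 49.
- S. Hayakawa (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.
- V. Milman, A. Pajor (2000). Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.* 152.
- V. Milman, S. Szarek (2000). A geometric lemma and duality of entropy numbers. *Lecture Notes in Math.* 1745.
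- M. Naszódi, F. Nazarov, D. Ryabogin (2020). Fine approximation of convex bodies by polytopes. *Amer. J. Math.* 142.
- A. Radford et al. (2021). Learning transferable visual models from natural language supervision. *ICML*.
- N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, H. Khandeparkar (2019). A theoretical analysis of contrastive unsupervised representation learning. *ICML*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A: Results Used

**Volume product** (Bourgain and Milman, 1987). A convex body $W\subset\mathbb R^p$ with $0$ in its interior satisfies $|W||W^\circ|\ge c^p|\mathbb B|^2$. The nonsymmetric case follows from the symmetric one and the Rogers–Shephard bound $|W-W|\le4^p|W|$.

**Milman's ellipsoid** (Milman and Pajor, 2000, for the nonsymmetric form). For every convex body $Q\subset\mathbb R^l$ there is an ellipsoid such that each of the two sets is covered by $e^{Cl}$ translates of the other.

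**Gaussian width** (Vershynin, 2018, Sections 8.1 and 9.1). For a bounded symmetric $A\subset\mathbb R^m$, let $w(A)=\mathbb E\sup_{z\in A}\langle g,z\rangle$, with $g$ standard Gaussian. Dudley's inequality states that
$$w(A)\lesssim\int_0^\infty\sqrt{\log N(A,t)}\,dt.$$
For an $l\times m$ matrix $\Gamma$ with independent Gaussian entries of mean $0$ and variance $1/l$, the matrix deviation inequality states that
$$\mathbb E\sup_{z\in A}\big|\|\Gamma z\|-\|z\|\big|\lesssim w(A)/\sqrt l .$$

## Appendix B: Proof for Arbitrary Convex Sets

Write $E(A,t)=\log N(A,t)$ and $E(t)=E(K,t)$. Let $Z=K-K$, and define the local entropy
$$\kappa(t)=E(Z\cap4t\mathbb B,\,t).$$
It is nonincreasing, because $Z/t$ shrinks as $t$ grows. The proof of Theorem 5.1 has three steps.

**Step 1 (local entropy).** We claim that
$$E(A,t)\le E(A,2t)+\kappa(t)\quad\text{whenever }A-A\subset Z,\tag{5}$$
$$E(t/512)\ge E(t)+\kappa(t)/2.\tag{6}$$
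Inequality (5) holds because a ball of radius $2t$ meets $A$ inside a translate of $Z\cap4t\mathbb B$.

For (6), let $B'$ be any ball of radius $3t$. Take maximal $9t$-separated and $t/8$-separated subsets of $K$ and $K\cap B'$, respectively. The midpoints formed with one point from each are $t/16$-separated points of $K$. Hence
$$E(K\cap B',t/8)\le E(t/32)-E(9t).\tag{7}$$

Now take maximal $t$-separated sets $X\subset K$ and $Y\subset Z\cap4t\mathbb B$. Write each $y\in Y$ as $b_y-b_y'$ with $b_y,b_y'\in K$. To $(x,y)$ associate the points $(x+b_y)/2$ and $(x+b_y')/2$ of $K$, which are at most $2t$ apart.

Two balls of radius $t/8$, one containing each point, determine $y$ and then $x$. The first ball can be chosen from a fixed cover of size $e^{E(t/8)}$. Given the first, (7) bounds the number of choices for the second. Thus
$$E(t)+\kappa(t)\le E(t/8)+E(t/32)-E(9t),$$
so $\kappa(t)\le2[E(t/32)-E(16t)]$. Replacing $t$ by $t/16$ and using monotonicity proves (6).

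**Step 2 (reduction to an ellipsoid).**

**Lemma B.1.** *Let $q\ge8$ be a power of two, and let $4t\le D\le2^qt$. Suppose $\kappa_0\ge1$ and $\kappa(2^{-j}t)\le2^j\kappa_0$ for all integers $j$ with $1\le2^j\le q^3$. Then, for an absolute constant $C_1$,*
$$h(K,3t)^2\le q\,e^{C_1\kappa_0}\frac tDN(K,t),\qquad h(K,t)^2\ge e^{-C_1\kappa_0}\frac tDN(K,t).$$

*Proof.* Scale so that $t=1$, and put $\eta=q^{-3}$. Let $S$ be a maximal $2\eta$-separated subset of $K$. By (5),
$$\log\#S\le E(\eta)\le3q^3\kappa_0.$$
Set $P=\operatorname{conv}S$, $S_1=S-S$ and $T=P-P=\operatorname{conv}S_1$.

*Width.* We first show that $w(T\cap\mathbb B)\lesssim\sqrt{\kappa_0}$. This estimate is akin to the geometric lemma of Milman and Szarek (2000), and we prove it by Maurey's sampling argument.

Apply (5) to $\frac12(Z\cap2\mathbb B)$ down to scale $\eta$, and use the bound on $\#S$ below that scale.This gives $E(S_1\cap2\mathbb B,2^{-j})\lesssim2^j\kappa_0$ for all $j\ge0$. Dudley's inequality yields $w(S_1\cap2\mathbb B)\lesssim\sqrt{\kappa_0}$.

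The midpoint of any two points of $S_1$ is within $4\eta$ of $S_1$. Fix one such approximation for each pair, and let $V$ be the set of errors. Then $V\subset4\eta\mathbb B$ and $\#V\le(\#S)^4$. By repeated pairing, every average of $2^j$ points of $S_1$ lies in $S_1+j\operatorname{conv}V$.

Fix $g$ and $z\in T\cap\mathbb B$. Write $z$ as the expectation of a random element of $S_1$, and average $2^{4q}$ independent copies. By Chebyshev's inequality, some outcome $\bar z$ satisfies both
$$\|\bar z-z\|\le2^{1-q},\qquad|\langle g,\bar z-z\rangle|\le2^{1-2q}\max_{s\in S_1}|\langle g,s\rangle| .$$
Write $\bar z=s+4qv$ with $s\in S_1$ and $v\in\operatorname{conv}V$. Then $\|s\|\le1+2^{1-q}+16q\eta\le2$, and therefore
$$\langle g,z\rangle\le\max_{s\in S_1\cap2\mathbb B}\langle g,s\rangle+4q\max_{v\in V}|\langle g,v\rangle|+2^{1-2q}\max_{s\in S_1}|\langle g,s\rangle| .$$
The last two terms have expectation $O\big((q\eta+2^{-q})\sqrt{q^3\kappa_0}\big)=O(\sqrt{\kappa_0})$. This proves the width estimate.

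*Projection.* The matrix deviation inequality provides a linear map $\Gamma$ into $\mathbb R^l$, with $l=O(\kappa_0)$, such that $\big|\|\Gamma z\|-\|z\|\big|\le1/2$ on $T\cap\mathbb B$. By homogeneity,
$$\tfrac12\|z\|\le\|\Gamma z\|\le\tfrac32\|z\|\qquad(z\in T,\ \|z\|\ge1).$$
Let $Q=\Gamma P$. The difference between a point of $P$ and a convex combination of other points of $P$ belongs to $T$. Also $K\subset P+2\eta\mathbb B$. It follows that
$$h(K,3)\le h(P,2)\le h(Q,1),\qquad h(Q,2)\le h(K,1),$$
$$N(Q,3)\le N(K,1)\le N(Q,1/8),\qquad\operatorname{diam}Q\asymp D .$$

*Comparison.* Let $\mathcal E$ be a Milman ellipsoid of $Q$ in its affine hull, with semi-axes $a_j$. By subadditivity, $Q$ and $\mathcal E$ have the same exposed numbers, covering numbers and diameters up to factors $e^{O(l)}$. For diameters, apply the coverings to a longest segment of each set.

In $\mathbb R^l$, changing a covering radius by a constant factor costs $e^{O(l)}$. Comparing volumes gives $N(\mathcal E,1)=e^{O(l)}\prod_j\max\{1,a_j\}$. Hence
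$$\Pi:=\prod_{j\ge2}\max\{1,a_j\}=e^{O(l)}N(K,1)/D .$$

Lemma 4.2 gives $h(\mathcal E,1)^2\le qe^{O(l)}\Pi$, since $\Lambda\le q+O(l)$ whenever $a_2\ge1/4$. Lemma 4.4 with $\Lambda'=1$ gives $h(\mathcal E,2)^2\ge e^{-O(l)}\Pi$ if $a_2\ge72$, and this bound is trivial otherwise. Both bounds are also trivial if $\mathcal E$ is a segment. ∎

**Step 3 (choice of scale).** Put $J=\lceil4C_1\rceil$ and $t_0=\epsilon/4$. Let $q\ge8$ be the least power of two such that
$$t_1:=t_0\,q^{-27J-3}\quad\text{satisfies}\quad D\le2^qt_1.$$
Then $q\lesssim\log(8D/\epsilon)$. Both inequalities of the theorem weaken as $\lambda$ grows, so it suffices to prove them with $\lambda=q^{O(1)}$.

The set $Z\cap\epsilon\mathbb B$ contains a segment of length $2\epsilon$, so $\kappa(t_0)\ge\log4>1$. By (5), $E(t_0)\le q\kappa(t_0)$.

*Case 1: $\kappa(t_1)\ge4q\kappa(t_0)$.* Set $t=t_1/512$. Then (6) gives $N(K,t)\ge N(K,t_0)^3$. Both $h(K,\epsilon)$ and $D/\epsilon$ are at most $N(K,t_0)$, which proves the first inequality.

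For the second, some ball of radius $t_0$ contains a $t$-separated subset of $K$ with at least $N(K,t_0)^2$ points. Place the origin at its center, and group these points by $\|x\|^2$ into intervals of length $t^2/2$. There are at most $3t_0^2/t^2$ groups. Distinct points of one group satisfy
$$2\langle x,x-x'\rangle=\|x\|^2-\|x'\|^2+\|x-x'\|^2\ge t^2/2 .$$
Each group is therefore $t^2/(4t_0)$-exposed. The largest has at least $N(K,t_0)^2t^2/(3t_0^2)$ points. Since $t_0/t=q^{O(1)}$, the second inequality follows.

*Case 2: $\kappa(t_1)<4q\kappa(t_0)$.* Among the scales $s=2^{-j}t_0\in[t_1,t_0]$, let $t_*$ maximize $s^{1/(9J)}\kappa(s)$. Since $\kappa(t_*)\le q^2\kappa(t_0)$, comparison with $t_0$ gives $t_*\ge t_0q^{-18J}$.

Set $t=2^{-9J}t_*$ and $\kappa_0=2\kappa(t_*)$. Then $tq^{-3}\ge t_1$. By maximality, $\kappa(2^{-j}t)\le2^j\kappa_0$ for $1\le2^j\le q^3$, so Lemma B.1 applies. Moreover, $J$ applications of (6) give
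$$N(K,2^{-9J}s)\ge e^{C_1\kappa_0}N(K,s)\qquad(s\le t_*).\tag{8}$$

Taking $s=t_*$ in (8), the lemma yields
$$h(K,t)^2\ge\frac tDN(K,t_*)\ge\frac tDN(K,\epsilon).$$
This is the second inequality, because $\epsilon/t=q^{O(1)}$.

Taking $s=t$ in (8) yields
$$h(K,\epsilon)^2\le h(K,3t)^2\le q\,\frac\epsilon D\,N(K,2^{-9J}t).$$
A further $\lceil2\log q\rceil$ applications of (6) absorb the factor $q$ and shrink the radius by $q^{O(1)}$. This proves the first inequality. The probability bound in Theorem 5.1 then follows from Lemma 3.1. ∎
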